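\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\val}{val}

\begin{document}
\title{The adaptive construction of uniform $\cH$-matrix approximations
can diverge for pivots on a grid}
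\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The dual interpolation from which Bauer, Bebendorf, and Feist build uniform $\cH$- and
$\cH^2$-matrices is analyzed for the kernel $|x-y|^{-1}$ on a convex body in $\R^3$. Let the $k$
row pivots lie on a cubic grid, with mesh size and fill distance of order $k^{-1/3}$, and let the
column pivots be chosen by maximal volume from a fine discretization of an analytic control surface
of spherical type. Then the one-sided error is $\exp(-\Theta(k^{1/3}))$. If the control surface is
farther from the cluster than half the admissible distance, the largest error of the dual
interpolation on a fixed finite family of admissible blocks nevertheless grows like
$\exp(k^{1/2+o(1)})$. The factor one half is sharp. As a side result, harmonic polynomials of degree
$O(n^{3/2})$ are shown to interpolate arbitrary data on the $n\times n\times n$ grid.
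\end{abstract}

\textbf{Keywords:} adaptive cross approximation, $\cH^2$-matrices, Lebesgue constant, harmonic
interpolation, multiplicity estimates

\section{Introduction}
Fast multipole methods~\cite{GR87} and $\cH^2$-matrices~\cite{HKS00} owe much of their efficiency
to the fact that one basis per cluster serves all blocks to which the cluster belongs. Such bases
can be obtained from evaluations of the kernel alone; see \cite{YBZ04,BV12,BC16}. Bauer, Bebendorf,
and Feist~\cite{BBF} compute them by the \emph{adaptive cross approximation} (ACA)~\cite{Be00}. For
a harmonic kernel and a cluster $X$, they interpolate at $k$ row pivots in~$X$ and at $k$ column
pivots on a control surface $\partial\Sigma$ satisfying
\begin{equation}\label{eq:Sigma}
\Sigma\supset\cF_\eta(X),\quad \partial\Sigma\subset\cF_{2\eta}(X),\qquad
\cF_\eta(X):=\{y:\eta\dist(y,X)\ge\diam X\}.
\end{equation}
By the maximum principle, the error $\eps_k$ on $\partial\Sigma$ bounds the error in the whole
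far-field $\cF_\eta(X)$. Their estimate of $\eps_k$ decays like $\exp(-c/h_k)$, where $h_k$ is the
fill distance of the row pivots, and accordingly they propose to choose these pivots so that $h_k$
is small.

A block of the matrix is then approximated by interpolating in both variables. The error of this
\emph{dual interpolation} is bounded in \cite[(17)]{BBF} by
\begin{equation}\label{eq:old}
(1+\Lambda_k)\,\eps_k,
\end{equation}
where $\Lambda_k$ is the Lebesgue constant. It is reported there, as an unproved observation, that
$\Lambda_k$ behaves like~$k$. Related analyses also depend on the size of the interpolation
coefficients. Stability constants enter the estimates of B\"orm and Christophersen~\cite{BC16}.
Cambier and Darve~\cite{CD19}, Xing and Chow~\cite{XC18}, and Fikl and Kl\"ockner~\cite{FK25} use
decompositions whose coefficients are bounded by construction. The recent convergence rates of
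Gilles~\cite{Gi26} concern a single cross approximation with greedy pivots. For polynomials on
equispaced nodes, exponential instability is classical and cannot be avoided by any exponentially
convergent method~\cite{PTK11}. Large coefficients are, however, compatible with convergence in
exact arithmetic, as in the method of fundamental solutions~\cite{BB08}. We know of no earlier
example in which two convergent cross approximations of the Laplace kernel combine to a divergent
one.

In this article we give such examples and determine how far \eqref{eq:old} can be improved. We
consider $f(x,y)=|x-y|^{-1}$, a convex body $X\subset\R^3$, and a control surface which is an
analytically embedded sphere. Assume that the row pivots lie on a cubic grid, that its mesh size
and $h_k$ are of order $k^{-1/3}$, and that the column pivots satisfy the maximal volume condition
of \cite[Theorem~2]{BBF} on a sufficiently fine subset of $\partial\Sigma$. Then for large~$k$
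\[
\e^{-Ck^{1/3}}\le\eps_k\le \e^{-ck^{1/3}}\qquad\text{and}\qquad
\e^{c\sqrt k}\le\Lambda_k\le \e^{C\sqrt k\log k}.
\]
Hence the rate $\exp(-c/h_k)$ is optimal even for the harmonic kernel, and the bound \eqref{eq:old}
tends to infinity. Our main result is that the error itself does so. For every $\eta>0$, if
$\partial\Sigma$ lies in the interior of $\cF_{2\eta}(X)$, then there are finitely many admissible
mirror images of $X$, equipped with the mirrored pivots, such that the largest error $E_k$ of the
dual interpolation on these blocks satisfies
\[
\e^{c\sqrt k/\log k}\le E_k\le \e^{C\sqrt k\log k}.
\]
The lower bound also holds if the column pivots are found by the usual partial pivoting of ACA. On
the other hand, if the one-sided errors are at most $\eps$ on $\cF_{\theta\eta}$ for some
$\theta>2$, then the dual error is at most $2\eps+O(\eps^2)$ for arbitrary pivots, and the Lebesgue
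constant disappears from the estimate. For a ball, $\Sigma=\cF_{\theta\eta}(X)$, and pivots as
above, the method therefore has a sharp threshold. Condition~\eqref{eq:Sigma} permits
$1\le\theta\le2$, and we show that of these values only $\theta=2$ gives convergence on all
admissible pairs of congruent clusters. The lower bounds are asymptotic statements about volume
clusters. They are consistent with \eqref{eq:old} and with the experiments in~\cite{BBF}.

The divergence is caused by a gap between two scales. A grid of mesh size $1/n$ does not see the
harmonic function $\sin(\pi nx^{(1)})\,\e^{\pi nx^{(2)}}$, so the remainder of ACA is at least
$\e^{-Cn}$ on the control surface. But the remainder has about $n^3$ zeros on this surface. If they
are well spread, it must oscillate at a frequency of about $n^{3/2}$, and it then grows accordingly
towards the cluster. The main work is to prove that the pivoting rules do spread the zeros.

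Sect.~\ref{sec:int} introduces the interpolants. In Sect.~\ref{sec:mult} we bound the number of
vanishing multipole moments of charges on a grid, and Sect.~\ref{sec:appl} turns this bound into
estimates for the pivots, for $\eps_k$, and for~$\Lambda_k$. Divergence and convergence of the dual
interpolation are proved in Sect.~\ref{sec:dual}. Sect.~\ref{sec:ex} applies the results to
pivoting strategies based on the fill distance, on balls and on cubes.

\section{Harmonic interpolants with pivots on a grid}\label{sec:int}
Let $f(x,y)=|x-y|^{-1}$ and let $X\subset\R^3$ be compact and convex with non-empty interior. The
control surface is $\Gamma=\psi(S^2)$, where $\psi$ is a real-analytic embedding of the unit sphere
and $X$ lies in the bounded component of $\R^3\setminus\Gamma$. By $\Sigma$ we denote the closure
of the unbounded component. Unless stated otherwise, the positive constants $c$ and $C$ depend only
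on $X$, $\Gamma$, and the parameters $\eta$ and $c_M$, and they may change from line to line. The
coordinates of $x$ are $x^{(1)},x^{(2)},x^{(3)}$, and $\norm{u}_S:=\sup_S|u|$. For a finite signed
measure $\nu$ on $X$ we write $\norm{\nu}$ for its total variation and
\[
U^\nu(y):=\int f(x,y)\ud\nu(x)
\]
for its potential. The maximum principle gives $\norm{U^\nu}_\Sigma=\norm{U^\nu}_\Gamma$.

Let $M\subset\Gamma$ be a finite set with $\dist(y,M)\le\delta$ for all $y\in\Gamma$. Consider
pivots $x_1,\dots,x_k\in X$ and $y_1,\dots,y_k\in M$ for which $C_k:=[f(x_i,y_j)]_{ij}$ is
invertible. The vectors of Lagrange functions are
\[
L(x):=C_k^{-T}[f(x,y_j)]_j,\qquad \ell(y):=C_k^{-1}[f(x_i,y)]_i,
\]
and the remainder of the cross approximation is
\begin{equation}\label{eq:rk}
r_k(x,y):=f(x,y)-\sum_{i=1}^kL_i(x)f(x_i,y)=f(x,y)-\sum_{j=1}^kf(x,y_j)\,\ell_j(y).
\end{equation}
It vanishes if $x=x_i$ or $y=y_j$. We set $r_0:=f$, $X_k:=\{x_1,\dots,x_k\}$, and
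\[
\eps_k:=\norm{r_k}_{X\times\Sigma},\qquad
\Lambda_k:=\max_{x\in X}\sum_{i=1}^k|L_i(x)|,\qquad
h_k:=\max_{x\in X}\dist(x,X_k).
\]
Two rules for the column pivots are used in \cite{BBF}.
\begin{itemize}
\item[(V)] \emph{Maximal volume:} $|\ell_j(y)|\le c_M$ for all $j$ and all $y\in M$, with a fixed
$c_M\ge1$. By Cramer's rule, this says that exchanging one column pivot increases $|\det C_k|$ at
most by the factor~$c_M$.
\item[(P)] \emph{Partial pivoting:} $y_j$ maximizes $|r_{j-1}(x_j,\cdot)|$ on $M$ for
$j=1,\dots,k$. In this case $\det C_k=\prod_{j=1}^kr_{j-1}(x_j,y_j)$.
\end{itemize}

We will need two elementary facts. Fix a ball $B$ with center $0$ which contains $\Gamma$ in its
interior.

\begin{lemma}\label{lem:mom}
If $w$ is harmonic in $\R^3$ and $\nu$ is a measure on $X$, then
$|\int w\ud\nu|\le C\norm{U^\nu}_\Gamma\norm{w}_B$.
\end{lemma}
\begin{proof}
Let $\chi$ be smooth, supported in the interior of $B$, and equal to one outside $\Sigma$. The
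function $\Delta(\chi w)=2\nabla\chi\cdot\nabla w+w\Delta\chi$ is supported in $\Sigma\cap B$, and
by the interior gradient estimate it is bounded by $C\norm{w}_B$. The claim follows from
$-4\pi\int w\ud\nu=\int U^\nu\Delta(\chi w)\ud y$.
\end{proof}

For a rotation $O$ we parametrize $\Gamma$ by
$\psi_O(\alpha_1,\alpha_2):=\psi(O(\cos\alpha_1\cos\alpha_2,\sin\alpha_1\cos\alpha_2,\sin\alpha_2))$.

\begin{lemma}\label{lem:chart}
Let $\cN\subset\R^3$ be an open neighborhood of $\Gamma$. There are $\kappa,C>0$, depending only on
$\psi$ and $\cN$, such that for every bounded harmonic $u$ on $\cN$ and every $O$ the function
$u\circ\psi_O$ extends holomorphically to $|\operatorname{Im}\alpha_1|,
|\operatorname{Im}\alpha_2|<\kappa$ and is bounded there by $C\norm{u}_\cN$.
\end{lemma}
\begin{proof}
Poisson's formula on balls of a fixed radius centered on $\Gamma$ extends $u$ holomorphically to a
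fixed neighborhood of $\Gamma$ in $\CC^3$, with the bound $C\norm{u}_\cN$. The map $\psi$ extends
holomorphically to a neighborhood of $S^2$ in the complex sphere. Hence, if $\kappa$ is small,
every $\psi_O$ maps the product of strips into the former neighborhood.
\end{proof}

Lower bounds for the two factors in \eqref{eq:old} are easy to obtain. They involve the harmonic
functions
\begin{equation}\label{eq:w}
w_n^{pq}(x):=\sin(\pi nx^{(p)})\,\e^{\pi nx^{(q)}},\qquad p\ne q,
\end{equation}
which vanish on $n^{-1}\Z^3$ and satisfy $\norm{w_n^{pq}}_B\le\e^{Cn}$.

\begin{lemma}\label{lem:low}
For arbitrary pivots, $\Lambda_k\ge c\exp(c\,h_k^{-3/2})$. If $X_k\subset n^{-1}\Z^3$ with an
integer $n\ge2$, then $\eps_k\ge\e^{-Cn}$.
\end{lemma}
\begin{proof}
Let $X$ contain the ball $B_{3r}(x_0)$. Since $\Lambda_k\ge1$, we may assume that $h_k$ is small.
Then $B_r(x_0)$ contains $m\ge ch_k^{-3}$ row pivots. Put $N:=\lceil\sqrt m\rceil-1$. The harmonic
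polynomials of degree less than $N$ form a space of dimension $N^2<m$. Hence some combination
$g=\sum a_iL_i$ of the corresponding $m$ Lagrange functions, with $\max|a_i|=1$, vanishes to order
$N$ at~$x_0$. We have $\norm{g}_X\le\Lambda_k$, so the homogeneous part of degree $j$ of the
harmonic function $g$ is bounded on $B_r(x_0)$ by $(2j+1)3^{-j}\Lambda_k$. Summing over $j\ge N$
gives $1\le\norm{g}_{B_r(x_0)}\le C2^{-N}\Lambda_k$.

For the second claim, note that $r_k(x,\cdot)$ is the potential of
$\delta_x-\sum_iL_i(x)\delta_{x_i}$. Lemma~\ref{lem:mom} shows
$|w_n^{12}(x)|\le\e^{Cn}\eps_k$ for all $x\in X$. As $X$ has interior points,
$\norm{w_n^{12}}_X\ge\e^{-Cn}$.
\end{proof}

\subsection{Vanishing multipole moments}\label{sec:mult}
For $s\in\CC$ let $\zeta(s):=(1-s^2,\,\im(1+s^2),\,2s)$. With respect to the bilinear dot product
we have $\zeta\cdot\zeta=0$. Therefore the polynomials $H_{lj}$ defined by
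\[
(\zeta(s)\cdot x)^l=\sum_{j=0}^{2l}H_{lj}(x)\,s^j
\]
are harmonic. Their coefficients lie in $\Z[\im]$, and Cauchy's estimate on $|s|=1$ gives
\begin{equation}\label{eq:Hbound}
|H_{lj}(x)|\le(3|x|)^l.
\end{equation}
We identify charges $c_a$ at finitely many points $a\in\Z^3$ with the Laurent polynomial
$P(z)=\sum_ac_az^a$. With the exponential taken componentwise, the multipole moments are the
coefficients of
\[
P(\e^{t\zeta(s)})=\sum_{l\ge0}\frac{t^l}{l!}\sum_{j=0}^{2l}s^j\sum_ac_aH_{lj}(a).
\]
Let $\val P$ be the order of this power series in $t$. Then $\val(PQ)=\val P+\val Q$, and
$\val P\ge N$ amounts to $N^2$ linear conditions on~$P$. If $P\ne0$, then $\val P$ is smaller than
the number of terms of $P$, because for generic $s$ the exponents $\zeta(s)\cdot a$ are distinct.

Near $\one:=(1,1,1)$ we use the coordinates $\xi_p=\log z_p$ and the function
$\mathsf q:=\xi_1^2+\xi_2^2+\xi_3^2$. The lines $\CC\zeta(s)$ are dense in the cone $\mathsf q=0$.
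Hence the homogeneous parts of $P(\e^\xi)$ of degree less than $\val P$ are divisible by
$\mathsf q$, i.e.
\begin{equation}\label{eq:modq}
P\in(\mathsf q)+\mathfrak m^{\val P},
\end{equation}
where $\mathfrak m$ is the maximal ideal of the ring $\mathcal O$ of holomorphic germs at~$\one$.

Bounding $\val P$ is a multiplicity problem of the kind studied in transcendence theory. The
estimates of Philippon~\cite{Ph86} concern vanishing along analytic subgroups and do not apply
directly to the cone. We first bound the contact of the cone with an algebraic curve. For this we
count the zeros of a Wronskian, a classical device; see for instance~\cite{BM86}.

\begin{lemma}\label{lem:curve}
Let $\cC\subset\mathbb P^3$ be an irreducible curve through $\one$ of degree $d$ and geometric
genus~$g$. Then
\[
\tau(\cC):=\sum_b\ord_b\mathsf q\le20g+44d,
\]
where $b$ runs through the points above $\one$ of the normalization $\tilde\cC$.
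\end{lemma}
\begin{proof}
Let $S\subset\tilde\cC$ be the set of zeros and poles of $z_1,z_2,z_3$. Intersecting $\cC$ with
planes shows that $|S|\le4d$ and that there are at most $d$ points~$b$. Some $z_p$ is not constant,
so $|S|\ge2$. The residues of $\omega:=(\mathrm dz_p/z_p)_{p=1}^3$ at the points of $S$ are
non-zero vectors in~$\Z^3$. Let $E\subset\R^3$ be their span and $r:=\dim E\in\{1,2,3\}$. If
$a\in\Z^3$ is orthogonal to $E$, then $z^a$ has neither zeros nor poles and $a\cdot\omega=0$. Such
vectors span $E^\perp$, so $\omega$ takes its values in $E\otimes\CC$. We identify the latter space
with $\CC^r$ by means of a real orthonormal basis of~$E$.

Let $t=(t_1,\dots,t_r)$ be a local primitive of $\omega$. The differentials $\mathrm dt_j$ are
linearly independent over $\CC$, since the residues span~$E$. In a local coordinate consider the
Wronskian
\[
W:=\operatorname{Wr}\bigl(t_1',\dots,t_r',(t\cdot t)'\bigr).
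\]
Adding a constant vector $a$ to $t$ adds $2a\cdot t'$ to the last function and leaves $W$
unchanged. Hence $W$ defines a holomorphic differential of weight $\rho:=1+2+\dots+(r+1)\le10$ on
$\tilde\cC\setminus S$.

Suppose that $W\equiv0$. Then near a point of $S$ with residue $a\neq0$ we have
$(t\cdot t)'=a'\cdot t'$ for some constant vector~$a'$. Continuation around this point replaces $t$
by $t+2\pi\im a$ and yields $a\cdot t'=0$, a contradiction. Thus $W\not\equiv0$.

Let $u$ be a local coordinate centered at a point of~$S$. There $t-a\log u$ is holomorphic, so in
the coordinate $\log u$ the Wronskian is $O(|\log|u||)$. Being single-valued, it is bounded. This
means that $W$ has a pole of order at most $\rho$ in the coordinate~$u$. Consequently $W$ has at
most $\rho(2g-2+|S|)\le20g+40d$ zeros outside $S$, counted with multiplicity.

At a point $b$ choose the primitive with $t(b)=0$. Then $t\cdot t=\mathsf q$, and the last column
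of the Wronskian shows $\ord_bW\ge\ord_b\mathsf q-4$. Summing over $b$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:mult}
Every non-zero $P\in\CC[z_1,z_2,z_3]$ of total degree $m$ satisfies $\val P\le100\,m^{3/2}$.
\end{theorem}
\begin{proof}
Since $\val$ and the degree are additive, we may assume that $P$ is irreducible and that
$\val P\ge1$. For $m=1$ we know that $\val P\le3$, so let $m\ge2$. The polynomials of degree less
than $m$ form a space of dimension $\binom{m+2}3\ge4$. Counting conditions, we find $Q\ne0$ in this
space with
\[
\val Q\ge\Bigl\lceil\tbinom{m+2}{3}^{1/2}\Bigr\rceil-1\ge\tfrac12\tbinom{m+2}{3}^{1/2}
\ge\tfrac15m^{3/2}.
\]
In particular $Q(\one)=0$. As $P$ is irreducible and $\deg Q<m$, the two polynomials are coprime.
The surfaces they define in $\mathbb P^3$ intersect in irreducible curves $\cC_i$ with degrees
$d_i$ and multiplicities $e_i$, and B\'ezout's theorem gives $\sum e_id_i\le m^2$.

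We bound the genus $g_i$ of $\cC_i$ by Castelnuovo's method; cf.~\cite[Chap.~III]{ACGH}. A general
plane meets $\cC_i$ in a set $Z$ of $d_i$ points. This set is contained in a zero-dimensional
complete intersection of plane curves of degrees $m$ and $\deg Q$. Such a complete intersection
imposes independent conditions on forms of every degree $l\ge m+\deg Q-2$, and hence so does~$Z$.
The Hilbert functions therefore satisfy
$\mathrm{HF}_{\cC_i}(l)-\mathrm{HF}_{\cC_i}(l-1)\ge\mathrm{HF}_Z(l)=d_i$ for $l\ge2m-3$. Together
with the Riemann--Roch theorem on the normalization we obtain for large~$l$
\[
1+(l-2m+4)\,d_i\le\mathrm{HF}_{\cC_i}(l)\le ld_i+1-g_i.
\]
Thus $g_i\le(2m-4)d_i$, and Lemma~\ref{lem:curve} gives $\tau(\cC_i)\le40md_i$ whenever
$\one\in\cC_i$.

In particular, $\one$ is an isolated common zero of $P$, $Q$, and~$\mathsf q$. We use two standard
properties of its intersection number. It is at least the product of the multiplicities of any
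three generators of the ideal \cite[Cor.~12.4]{Fu98}, and it is the sum of the orders of $\mathsf q$
on the branches of the curve $P=Q=0$, weighted by their multiplicities $e_i$
\cite[Lemma~A.2.7, Example~1.2.3]{Fu98}. (To stay in the algebraic category, one may replace
holomorphic generators by Taylor polynomials of high degree, which changes none of these numbers.)
By \eqref{eq:modq}, the ideal is generated by $\mathsf q$ and two germs of multiplicities at least
$\val P$ and $\val Q$. Hence
\[
2\val P\,\val Q\le\dim\mathcal O/(P,Q,\mathsf q)=\sum_{i:\,\one\in\cC_i}e_i\,\tau(\cC_i)\le40m^3,
\]
and the lower bound for $\val Q$ yields the claim.
\end{proof}

\begin{corollary}\label{cor:interp}
The matrix $[H_{lj}(a)]$, with rows $l\le100(6m)^{3/2}$, $0\le j\le2l$, and columns
$a\in G_m:=\{-m,\dots,m\}^3$, is injective. Hence arbitrary data on $G_m$ can be interpolated by a
harmonic polynomial of degree at most $100(6m)^{3/2}$.
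\end{corollary}
\begin{proof}
Multiplication by $(z_1z_2z_3)^m$ preserves $\val$ and turns a Laurent polynomial with exponents in
$G_m$ into a polynomial of degree at most~$6m$.
\end{proof}

The exponent $3/2$ is optimal, because the harmonic polynomials of degree less than $N$ have
dimension~$N^2$.

\subsection{Application to cross approximation}\label{sec:appl}
From now on $n\ge2$ is an integer and
\[
T_n:=n^{3/2}\log n.
\]
Corollary~\ref{cor:interp} can be made quantitative. The integrality of the moments bounds the
product of the singular values of the matrix from below, and translation invariance shows that one
small singular value would entail many.

\begin{theorem}\label{thm:stab}
Every measure $\nu$ on $X\cap n^{-1}\Z^3$ satisfies $\norm{\nu}\le\e^{CT_n}\norm{U^\nu}_\Gamma$.
Moreover, there is $c_0>0$ such that $\norm{U^\nu}_\Gamma\le2\norm{U^\nu}_M$ for all such $\nu$ if
$\delta\le c_0/T_n$.
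\end{theorem}
\begin{proof}
Choose $m\le Cn$ such that $nX\cap\Z^3\subset G_m$. Write $\nu=\sum_{a\in G_m}c_a\delta_{a/n}$ and
assume that $\norm{c}_1=1$ and $\eps:=\norm{U^\nu}_\Gamma\le1$. Let $H$ be the matrix of
Corollary~\ref{cor:interp} for the grid~$G_{2m}$. It is injective with entries in $\Z[\im]$, so
$\det(H^*H)\ge1$. Its rows have $l\le Cn^{3/2}$, and \eqref{eq:Hbound} shows
$\norm{H}_2\le\e^{CT_n}$.

For $b\in\CC^{G_m}$ the convolution $b*c$ is supported in $G_{2m}$, and
\[
[H(b*c)]_{lj}=\sum_{a\in G_m}b_a\int H_{lj}(nx+a)\ud\nu(x).
\]
Lemma~\ref{lem:mom} and \eqref{eq:Hbound} give $\norm{H(b*c)}_2\le\e^{CT_n}\eps\norm{b}_1$. The
Mahler measure of a polynomial is multiplicative and at most the $\ell^2$-norm of the coefficients.
For three variables and partial degrees at most $2m$ it is at least $2^{-6m}$ times their
$\ell^1$-norm; see~\cite{Ma62}. Hence $\norm{b*c}_2\ge2^{-12m}\norm{b}_1$. It follows that $H$ has
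norm at most $\e^{CT_n}\eps$ on a subspace of dimension $|G_m|\ge|G_{2m}|/8$. Taking the product of
all singular values, we obtain
\[
1\le\e^{CT_n|G_{2m}|}\,\eps^{|G_{2m}|/8},
\]
which is the first claim.

Now let $\norm{U^\nu}_\Gamma=1$. For each rotation $O$, the function
$\alpha\mapsto U^\nu(\psi_O(\alpha,0))$ is bounded by one on the real line. By the first claim and
Lemma~\ref{lem:chart} it is bounded by $\e^{CT_n}$ for $|\operatorname{Im}\alpha|<\kappa$. The
three-lines theorem bounds it by $C$ for $|\operatorname{Im}\alpha|\le\kappa/(2T_n)$, so its
derivative on the real line is at most~$CT_n$. Since $\psi$ is bi-Lipschitz, $U^\nu$ has Lipschitz
constant at most $CT_n$ on~$\Gamma$. This proves the second claim.
\end{proof}

Our standing assumption on the row pivots and on $M$ is
\begin{equation}\tag{G}\label{eq:G}
x_1,\dots,x_k\in X\cap n^{-1}\Z^3\text{ are distinct},\qquad\delta\le c_0/T_n.
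\end{equation}
It implies $k\le Cn^3$, and it can be met with $O(n^3\log^2n)$ points in~$M$.

\begin{lemma}\label{lem:det}
Assume \eqref{eq:G}. Then each of the rules {\rm(V)} and {\rm(P)} can be satisfied with an
invertible $C_k$, and each implies
\[
|\det C_k|\ge\e^{-CkT_n}.
\]
In the case {\rm(V)} we also have $\Lambda_k\le\e^{CT_n}$ and $\norm{\ell_j}_\Sigma\le2c_M$.
\end{lemma}
\begin{proof}
The function $r_{j-1}(x_j,\cdot)$ is the potential of a measure on the grid with mass one at~$x_j$.
By Theorem~\ref{thm:stab} its maximal modulus on $M$ is at least $\e^{-CT_n}$. This settles~(P) by
induction on~$j$.

The same theorem shows that $[f(x_i,y)]_{i\le k,\,y\in M}$ has rank $k$, and a $k\times k$
submatrix of maximal volume satisfies~(V). Assume~(V). Each $\ell_j$ is the potential of a measure
on the grid, so $\norm{\ell_j}_\Sigma\le2c_M$. For $a\in\R^k$ we have
$\sum_ia_if(x_i,\cdot)=\sum_j[C_k^Ta]_j\,\ell_j$ and thus
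$\norm{a}_1\le2c_Mk\,\e^{CT_n}\norm{C_k^Ta}_\infty$. As $k\le Cn^3$, this bounds both
$\norm{C_k^{-1}}_2$ and $\Lambda_k$ by~$\e^{CT_n}$.
\end{proof}

The upper bound in the next theorem is the rate stated in \cite[Theorem~2]{BBF}. The constant
obtained there involves the Lebesgue constant of an auxiliary Gaussian interpolation problem, so we
include a direct proof. It uses the following result of Madych and Nelson \cite[Lemma~1]{MN92}.
There is an absolute constant $\gamma_3$ such that, if a cube $Q\subset\R^3$ is divided into $j^3$
equal subcubes with $j\ge\gamma_3l$ and $Z\subset Q$ meets each of them, then
$\norm{p}_Q\le\e^{6\gamma_3l}\norm{p}_Z$ for all polynomials $p$ of degree less than~$l$.

\begin{theorem}\label{thm:one}
Assume \eqref{eq:G} and {\rm(V)}. Then $\e^{-Cn}\le\eps_k\le Ck\,\e^{-c/h_k}$.
\end{theorem}
\begin{proof}
The lower bound is part of Lemma~\ref{lem:low}. Fix a cube $Q\subset X$. Polynomials of degree less
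than $l$ satisfy $\norm{p}_X\le C^l\norm{p}_Q$. For $x\in X$ and $0<b\le1$ the cube $Q_x:=x+b(Q-x)$
lies in $X$, and scaling gives $|p(x)|\le C^l\norm{p}_{Q_x}$. With $l:=\lfloor cb/h_k\rfloor$ the
quoted result applies to $Q_x$ and $X_k\cap Q_x$. Hence $|p(x)|\le C_1^l\norm{p}_{X_k\cap Q_x}$,
where $C_1$ does not depend on~$b$. By duality there are weights $a_i$, vanishing unless
$x_i\in Q_x$, such that $\sum|a_i|\le C_1^l$ and $p(x)=\sum a_ip(x_i)$ for all these polynomials.
(If $l=0$, take $a_i=0$.)

For $y\in\Sigma$ and small $b$, the Taylor polynomial of $f(\cdot,y)$ at $x$ has error at most
$C(C_2b)^l$ on~$Q_x$. Fix $b$ so small that also $C_1C_2b\le1/2$. Then
$g:=f(x,\cdot)-\sum a_if(x_i,\cdot)$ satisfies $\norm{g}_\Sigma\le C2^{-l}$. Since
$r_k(x_i,\cdot)=0$, \eqref{eq:rk} shows $r_k(x,\cdot)=g-\sum_jg(y_j)\ell_j$, and
Lemma~\ref{lem:det} gives $\eps_k\le C(1+2c_Mk)2^{-l}$.
\end{proof}

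\section{Error of uniform $\cH$-matrix approximations}\label{sec:dual}
A pair of clusters $X,Y$ is called \emph{admissible} if
$\eta\dist(X,Y)\ge\max\{\diam X,\diam Y\}$. Let $Y$ have the row pivots $x_j'$ and the Lagrange
functions~$L_j'$. The error of the dual interpolation is
\begin{equation}\label{eq:dual}
e_k(x,y):=f(x,y)-\sum_{i,j}L_i(x)\,f(x_i,x_j')\,L_j'(y),\qquad x\in X,\ y\in Y.
\end{equation}
The error in an entry of the uniform $\cH$-matrix \cite[(18)]{BBF} is the integral of $e_k$ against
the two basis functions, or a value of $e_k$ in the case of the Nystr\"om method. If $X$ and $Y$
belong to leaves of the cluster trees, the $\cH^2$-matrix of \cite{BBF} has the same entries.

\subsection{Divergence for distant control surfaces}
We first show that a harmonic function which vanishes at the column pivots must grow rapidly away
from~$\Gamma$, unless $\det C_k$ is very small. The underlying principle is that interpolation
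determinants are much smaller on a curve than on a surface. It is familiar from the determinant
method of Bombieri and Pila~\cite{BP89}.

\begin{lemma}\label{lem:zeros}
Let $\cN$ be an open neighborhood of $\Gamma$ with $\dist(\cN,X)>0$. Let $u$ be harmonic on $\cN$
with $0<\norm{u}_\cN\le\e^\gamma\norm{u}_\Gamma$, where $\gamma\ge1$. If $u(y_j)=0$ for
$j=1,\dots,k$, then
\[
|\det C_k|\le(Ck)^k\exp(-ck^2/\gamma),
\]
with constants that also depend on $\cN$.
\end{lemma}
\begin{proof}
Choose $O$ such that $|u|$ attains its maximum over $\Gamma$ at $\psi_O(0,0)$. The substitution
$\alpha_p=\frac{4\kappa}{\pi}\operatorname{artanh}z_p$ maps the unit bidisc onto the product of
strips in Lemma~\ref{lem:chart}. Every point of $\Gamma$ has a preimage in
$[-\vartheta,\vartheta]^2$, where $\vartheta:=\tanh(\pi^2/(4\kappa))<1$. Let $z^j$ be such a
preimage of~$y_j$. The functions $f(x_i,\cdot)$ become holomorphic functions $g_i$ on the bidisc
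with $|g_i|\le C$ and $C_k=[g_i(z^j)]_{ij}$. A multiple of $u$ becomes a holomorphic function
$\tilde u$ with
\[
|\tilde u|\le1,\qquad|\tilde u(0)|\ge\vartheta^{\gamma'},\qquad\tilde u(z^j)=0,
\qquad\text{where }\gamma':=C\gamma.
\]

Let $l:=\lfloor k/(4\gamma')\rfloor$. We claim that
\begin{equation}\label{eq:claim}
|\det C_k|\le(Ck)^k\vartheta^{kl/4},
\end{equation}
which implies the lemma. Since $\norm{C_k}_2\le Ck$, we may assume $l\ge1$.

We work in the Hardy space of the bidisc, in which the monomials are orthonormal. Let $\Pi$ be the
orthogonal projection onto the space $\mathcal P$ of polynomials of degree less than $l$ in each
variable. The operator $A:\mathcal P\to\mathcal P$, $Ap:=\Pi(\tilde up)$, has norm at most one. If
the monomials are ordered by total degree, it is triangular with diagonal $\tilde u(0)$. Hence
$|\det A|\ge\vartheta^{\gamma'l^2}$, and at most $2\gamma'l\le k/2$ of its singular values are
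smaller than~$\vartheta^{l/2}$. Let $\mathcal W\subset\mathcal P$ be spanned by the corresponding
left singular vectors.

If $g$ is orthogonal to $\mathcal W$, then $\Pi g=Ap$ with $\norm{p}\le\vartheta^{-l/2}\norm{g}$.
The function $g-\tilde up$ has norm at most $2\vartheta^{-l/2}\norm{g}$ and contains only monomials
of degree at least $l$ in one of the variables. By the Cauchy--Schwarz inequality,
\[
|g(z^j)|=|(g-\tilde up)(z^j)|\le2\vartheta^{-l/2}\norm{g}\,
\frac{\sqrt2\,\vartheta^l}{1-\vartheta^2}\le C\vartheta^{l/2}\norm{g}.
\]
We apply this to the components of the $g_i$ orthogonal to~$\mathcal W$. It follows that $C_k$
differs from a matrix of rank at most $k/2$ by a matrix of norm at most $Ck\vartheta^{l/2}$. So at
least $k/2$ singular values of $C_k$ are bounded by $Ck\vartheta^{l/2}$, and \eqref{eq:claim}
follows.
\end{proof}

Next we relate potentials near $\Gamma$ to interactions between $X$ and its mirror images. The tool
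is the reflection positivity of the Coulomb kernel; see e.g.~\cite{FL10}. Let
$\sigma:=\diam X/\eta$ be the smallest admissible distance between $X$ and a congruent copy. We
assume that
\begin{equation}\label{eq:far}
\dist(X,\Gamma)>\sigma/2,
\end{equation}
i.e., that $\Gamma$ lies in the interior of $\cF_{2\eta}(X)$.

\begin{lemma}\label{lem:mirror}
Assume \eqref{eq:far}. There are reflections $R_1,\dots,R_J$ in planes with $\dist(X,R_aX)=\sigma$
and an open neighborhood $\cN$ of $\Gamma$ with $\dist(\cN,X)\ge\sigma/2$ such that every measure
$\mu$ on $X$ satisfies
\[
\norm{U^\mu}_\cN^2\le C\max_{a\le J}\,\langle\mu,\mu\rangle_a,\qquad\text{where}\quad
\langle\mu,\mu'\rangle_a:=\iint f(x,R_ax')\ud\mu(x)\ud\mu'(x').
\]
\end{lemma}
\begin{proof}
For $y\in\Gamma$ let $\bar y$ be the nearest point of $X$, and consider the plane perpendicular to
the segment $[\bar y,y]$ that meets it at distance $\sigma/2$ from~$\bar y$. By convexity and
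\eqref{eq:far}, this plane strictly separates $y$ from $X$, and the mirror image of $X$ has
distance $\sigma$ from~$X$. By compactness there are finitely many such planes, a number $\rho>0$,
and a neighborhood $\cN$ of $\Gamma$ each point of which lies beyond one of the planes at distance
at least~$\rho$.

Fix one of the planes. Describe the points on the side of $X$ by their projection $p$ onto the
plane and their distance $t>0$ from it. The identity
\[
f(x,R_ax')=\frac1{2\pi}\int_{\R^2}\e^{\im\omega\cdot(p-p')}\,\e^{-|\omega|(t+t')}\,
\frac{\mathrm d\omega}{|\omega|}
\]
shows that $\langle\cdot,\cdot\rangle_a$ is positive semi-definite on measures with compact support
on this side. If $z$ lies beyond the plane at distance at least $\rho$, then
\[
|U^\mu(z)|^2=\langle\mu,\delta_{R_az}\rangle_a^2\le\langle\mu,\mu\rangle_a\,f(z,R_az)
\le\frac{\langle\mu,\mu\rangle_a}{2\rho}.\qedhere
\]
\end{proof}

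The clusters $Y_a:=R_aX$ form admissible pairs with $X$, and they do not depend on $k$ or~$n$. We
equip $Y_a$ with the mirror images of $\Gamma$, of $M$, and of the pivots. These pivots obey the
same rules as those of $X$, with the same $h_k$, $\eps_k$, and~$\Lambda_k$. Let $e_k^a$ be the
error \eqref{eq:dual} on $X\times Y_a$. For a measure $\lambda$ on $X$, which represents a basis
function, put
\[
e_k^a[\lambda]:=\iint e_k^a(x,R_ax')\ud\lambda(x)\ud\lambda(x'),\qquad
\omega_n(\lambda):=\max_{p\ne q}\Bigl|\int w_n^{pq}\ud\lambda\Bigr|,
\]
with the functions $w_n^{pq}$ from~\eqref{eq:w}.

\begin{theorem}\label{thm:div}
Let $\eta>0$ be arbitrary. Assume \eqref{eq:far}, \eqref{eq:G}, and one of the rules {\rm(V)}
and~{\rm(P)}. Then every measure $\lambda$ on $X$ with $\norm{\lambda}\le1$ satisfies
\begin{equation}\label{eq:main}
1+\max_{a\le J}|e_k^a[\lambda]|\ge\omega_n(\lambda)^2
\exp\Bigl(\frac{ck}{n^{3/2}\log n}-Cn\Bigr).
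\end{equation}
In particular, there is $c_1$ such that for $k\ge c_1n^{5/2}\log n$ and all $x\in X$ with
$\dist(x,n^{-1}\Z^3)\ge\e^{-n}$
\[
\max_{a\le J}|e_k^a(x,R_ax)|\ge\exp\Bigl(\frac{ck}{n^{3/2}\log n}\Bigr).
\]
\end{theorem}
\begin{proof}
We may assume $\omega_n(\lambda)>0$. Let
\[
\mu:=\sum_{i=1}^k\Bigl(\int L_i\ud\lambda\Bigr)\delta_{x_i},\qquad
u:=U^{\lambda-\mu}=\int r_k(x,\cdot)\ud\lambda(x).
\]
The functions $w_n^{pq}$ vanish on the support of $\mu$, so Lemma~\ref{lem:mom} gives
\begin{equation}\label{eq:s1}
\norm{u}_\Gamma\ge\e^{-Cn}\omega_n(\lambda).
\end{equation}
Take $\cN$ from Lemma~\ref{lem:mirror} and put $\gamma:=1+\log(\norm{u}_\cN/\norm{u}_\Gamma)$.
Since $u(y_j)=0$ for all $j$, Lemmas~\ref{lem:det} and~\ref{lem:zeros} show
\[
\e^{-CkT_n}\le|\det C_k|\le(Ck)^k\exp(-ck^2/\gamma).
\]
In view of $k\le Cn^3$ this means $\gamma\ge ck/T_n$, i.e.
\begin{equation}\label{eq:s2}
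\norm{u}_\cN\ge\exp(ck/T_n-1)\,\norm{u}_\Gamma.
\end{equation}
The Lagrange functions of $Y_a$ are $L_j\circ R_a$. Hence
$e_k^a[\lambda]=\langle\lambda,\lambda\rangle_a-\langle\mu,\mu\rangle_a$. Moreover,
$\langle\lambda,\lambda\rangle_a\le1/\sigma$ and $\norm{U^\lambda}_\cN\le2/\sigma$. From
Lemma~\ref{lem:mirror} we obtain
\begin{equation}\label{eq:s3}
\norm{u}_\cN^2\le C\bigl(1+\max_{a\le J}|e_k^a[\lambda]|\bigr).
\end{equation}
The estimates \eqref{eq:s1}--\eqref{eq:s3} prove~\eqref{eq:main}.

If $\dist(x,n^{-1}\Z^3)\ge\e^{-n}$, then $|\sin(\pi nx^{(p)})|\ge\e^{-n}$ for some $p$, and
therefore $\omega_n(\delta_x)\ge\e^{-Cn}$. The condition on $k$ says that $k/T_n\ge c_1n$. For
large $c_1$ the second claim thus follows from the first.
\end{proof}

\begin{remark}
The number of grid points in $X$ is of order $n^3$. The theorem applies to every subset, in every
order, which contains at least a fraction $Cn^{-1/2}\log n$ of them.
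\end{remark}

\subsection{Convergence for close control surfaces}
The constant $1/2$ in \eqref{eq:far} cannot be decreased. In the following theorem $X$ and $Y$ are
arbitrary disjoint compact sets, and the nodes $x_i\in X$, $x_j'\in Y$ and the functions $L_i$,
$L_j'$ in \eqref{eq:dual} are arbitrary. The hypothesis says that the regions in which the
one-sided errors are not controlled do not overlap. Similar disjointness conditions are imposed on
the auxiliary surfaces in~\cite{YBZ04}.

\begin{theorem}\label{thm:conv}
Let $X,Y$ be admissible, $\theta\ge2$, and $\eps>0$. Assume that
\[
\Bigl|f(x,z)-\sum_iL_i(x)f(x_i,z)\Bigr|\le\eps,\qquad x\in X,\ z\in\cF_{\theta\eta}(X),
\]
and that the corresponding estimate holds for~$Y$.
\begin{itemize}
\item[(i)] If $\theta>2$, then
$\displaystyle\norm{e_k}_{X\times Y}\le2\eps+
18(1+\eta)^3\Bigl(\frac{\theta}{\theta-2}\Bigr)^2\dist(X,Y)\,\eps^2$.
\item[(ii)] If $\theta=2$, $X$ and $Y$ are convex, and $\Lambda\ge1$ bounds both Lebesgue
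constants, then $\norm{e_k}_{X\times Y}\le2\eps+C\eps^2\log^4(2+\Lambda/\eps)$, where $C$ depends
only on $X$ and~$Y$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $d:=\dist(X,Y)$. Fix $x\in X$ and $y\in Y$, and let $u$ and $v$ be the potentials of
$\nu:=\delta_x-\sum L_i(x)\delta_{x_i}$ and of $\delta_y-\sum L_j'(y)\delta_{x_j'}$. Expanding the
right-hand side, one verifies that
\begin{equation}\label{eq:split}
e_k(x,y)=u(y)+v(x)-\int v\ud\nu.
\end{equation}
The first two terms are bounded by~$\eps$.

Suppose that for some $0<g<d$ we have $|u|\le\eps'$ where $\dist(\cdot,X)\ge(d-g)/2$ and
$|v|\le\eps'$ where $\dist(\cdot,Y)\ge(d-g)/2$. Let $\chi$ be the continuous function of
$\dist(\cdot,X)$ which equals one up to $d/2-g/6$, vanishes from $d/2+g/6$ on, and is linear in
between. Testing $-\Delta u=4\pi\nu$ with $\chi v$ and $\Delta v=0$ with $\chi u$ gives
\[
4\pi\int v\ud\nu=\int(v\nabla u-u\nabla v)\cdot\nabla\chi\ud z.
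\]
On balls of radius $g/3$ centered in the support of $\nabla\chi$, both $u$ and $v$ are harmonic and
bounded by~$\eps'$. Hence $|\nabla u|,|\nabla v|\le9\eps'/g$ on this support, which lies in a ball
of radius $(1+\eta)d$. With $|\nabla\chi|\le3/g$ we obtain
\begin{equation}\label{eq:green}
\Bigl|\int v\ud\nu\Bigr|\le18(1+\eta)^3d^3\,(\eps'/g)^2.
\end{equation}
By admissibility, $|u|\le\eps$ where $\dist(\cdot,X)\ge d/\theta$, and similarly for~$v$. So (i)
follows with $\eps'=\eps$ and $g=(1-2/\theta)d$.

For (ii) consider an outer normal ray $t\mapsto z(t)$ of $X$, parametrized such that
$\dist(z(t),X)=d/2+t$. By convexity these rays cover the complement of~$X$. The Taylor polynomial
$p$ of degree $l$ of $u(z(t))$ at $t=0$ has error at most $C\Lambda2^{-l}$ for $|t|\le d/4$. Choose
$2\le l\le C\log(2+\Lambda/\eps)$ such that this is at most~$\eps$. Then $|p|\le2\eps$ on
$[0,d/4]$. By the extremal property of Chebyshev polynomials,
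\[
|p(t)|\le2\eps\cosh\bigl(l\operatorname{arcosh}(1+2/l^2)\bigr)\le2\eps\cosh2\le8\eps,
\qquad-\frac{d}{4l^2}\le t\le0.
\]
The same argument applies to~$v$. Hence \eqref{eq:green} holds with $\eps'=9\eps$ and
$g=d/(2l^2)$, and (ii) follows from~\eqref{eq:split}.
\end{proof}

\section{Pivoting by fill distance}\label{sec:ex}
We call a sequence of distinct points $x_1,x_2,\ldots\in X$ \emph{regular} if there are a constant
$K$ and integers $n_k\ge2$ such that
\[
X_k\subset n_k^{-1}\Z^3,\qquad n_k\le Kk^{1/3},\qquad h_k\le Kk^{-1/3}\qquad\text{for all }k.
\]
Since $h_k\ge ck^{-1/3}$ for any $k$ points, such a sequence has fill distances of optimal order.

\begin{example}[approximate farthest points]
Let $n_k$ be the smallest power of two above $K_0k^{1/3}$. Start from a point of
$X\cap n_1^{-1}\Z^3$ and let $x_{k+1}$ be a point of $X\cap n_{k+1}^{-1}\Z^3$ farthest from~$X_k$.
For large $n$ the set $X\cap n^{-1}\Z^3$ has fill distance at most $C/n$ in~$X$. Given
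$0<\tau<1$, we can therefore choose $K_0$ so large that $\dist(x_{k+1},X_k)\ge(1-\tau)h_k$ for
all~$k$. The points of $X_{k+1}$ then have mutual distances at least $(1-\tau)h_k$, and comparing
volumes shows that the sequence is regular.
\end{example}

\begin{example}[stepwise minimal fill distance]
The rule proposed in \cite{BBF} is to choose each new point such that the resulting fill distance
is minimal. If $X=-X$, a regular sequence can satisfy it exactly. Take $x_1=0$, choose $x_{2j}$ as
in the previous example, and put $x_{2j+1}=-x_{2j}$. Regularity follows as before. For odd $k$
there are points $\pm p\in X$ at distance $h_k$ from $X_k$, and $|p|\ge h_k$ because $0\in X_k$. No
point is closer than $h_k$ to both of them. Thus adding a single point to $X_{k-1}$ or to $X_k$
cannot produce a fill distance below $h_k$, and both $x_k$ and $x_{k+1}$ are minimizers.
\end{example}

For a regular sequence and each $k$ we take a set $M$ with $\delta\le c_0/T_{n_k}$ and choose $k$
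column pivots in it. Constants may now also depend on~$K$.

\begin{corollary}\label{cor:main}
Let the row pivots be regular and let the column pivots satisfy {\rm(V)}. Then for large~$k$
\[
\e^{-Ck^{1/3}}\le\eps_k\le\e^{-ck^{1/3}},\qquad
\e^{c\sqrt k}\le\Lambda_k\le\e^{C\sqrt k\log k}.
\]
If in addition \eqref{eq:far} holds, then for large~$k$
\[
\e^{c\sqrt k/\log k}\le\max_{a\le J}\norm{e_k^a}_{X\times Y_a}\le\e^{C\sqrt k\log k}.
\]
The three lower bounds remain valid with {\rm(P)} instead of {\rm(V)}.
\end{corollary}
\begin{proof}
We have $n_k\to\infty$, $T_{n_k}\le C\sqrt k\log k$, and $n_k^{5/2}\log n_k=o(k)$. The first line
follows from Lemmas~\ref{lem:low} and~\ref{lem:det} and Theorem~\ref{thm:one}. The second follows
from Theorem~\ref{thm:div} and from $|e_k^a|\le(1+\Lambda_k^2)/\sigma$.
\end{proof}

In particular, regular pivots need a rank of order $|\log\eps|^3$ to reach the one-sided
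accuracy~$\eps$. This is the order required by polynomial interpolation, whereas multipole
expansions need only $O(|\log\eps|^2)$ terms.

\begin{corollary}\label{cor:ball}
Let $X$ be a ball, $\eta>0$, $\theta\ge1$, and $\Sigma=\cF_{\theta\eta}(X)$. Let the row pivots be
regular and let the column pivots satisfy {\rm(V)}. Consider admissible pairs $X,Y$ in which $Y$
and its pivots are the images of $X$ and its pivots under a fixed isometry.
\begin{itemize}
\item[(i)] If $\theta\ge2$, then for every such pair $\norm{e_k}_{X\times Y}\le3\eps_k$ for
large~$k$, and $\eps_k\to0$.
\item[(ii)] If $\theta<2$, then $\eps_k\to0$, but for some such pair
$\norm{e_k}_{X\times Y}\ge\e^{c\sqrt k/\log k}$ for infinitely many~$k$.
\end{itemize}
\end{corollary}
\begin{proof}
Part (i) follows from Theorem~\ref{thm:conv}, because $\eps_k\log^4(2+\Lambda_k/\eps_k)\to0$ by
Corollary~\ref{cor:main}. In the case (ii), $\Gamma$ is a sphere at distance
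$\sigma/\theta>\sigma/2$ from $X$, and one of the finitely many $Y_a$ attains the maximum in
Corollary~\ref{cor:main} infinitely often.
\end{proof}

Part (ii) includes $\Sigma=\cF_\eta(X)$, the choice suggested in~\cite{BBF}. Divergence also occurs
for boxes of a uniform subdivision of space.

\begin{example}[cubes]
Let $X=[-\frac12,\frac12]^3$, $\eta=1/\sqrt3$, and $\Gamma=\{|y|=7/2\}$. Then $\sigma=3$, and
\eqref{eq:Sigma} and \eqref{eq:far} hold. Each point of $\Gamma$ has a coordinate of modulus at
least $7/(2\sqrt3)>2$. Hence Lemma~\ref{lem:mirror} holds with the planes $y^{(p)}=\pm2$, and the
clusters $Y_a$ are the six translates of $X$ by $\pm4$ along the axes.

Galerkin entries diverge as well. Let $\lambda$ be the normalized volume measure of a cell
contained in $X$ of a grid with mesh size $1/n'$, where $n'\le\e^n$ is a multiple of~$n$. On this
cell $\sin(\pi nx^{(1)})$ has constant sign and mean modulus at least $2n/(\pi n')$. Thus
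$\omega_n(\lambda)\ge\e^{-Cn}$. For regular pivots and large $k$, \eqref{eq:main} shows that one of
the six entries which couple the corresponding piecewise constant basis function with its mirror
images has an error of at least $\e^{c\sqrt k/\log k}$.
\end{example}

\begin{remark}
We have not estimated the constant $c_1$, and we do not claim that the divergence sets in at
tolerances accessible in double precision. The grid is used both in \eqref{eq:s1} and in
Theorem~\ref{thm:stab}. For space-filling pivots off a grid, such as exact Euclidean farthest
points, the bound on $\Lambda_k$ in Lemma~\ref{lem:low} and Theorem~\ref{thm:conv} still apply, but
we do not know whether the dual interpolation diverges under~\eqref{eq:far}. We also do not know
whether the logarithms in Corollary~\ref{cor:main} can be removed.
\end{remark}

\end{document}
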